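# THE QUERY COST OF EXPLORATION IN HIDDEN-MATROID SEMI-BANDITS

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a semi-bandit with $d$ arms whose rank-$r$ matroid is hidden behind an independence oracle. With distinct Bernoulli means and balanced rank, the optimal regret coefficient is known to cost $\Theta(d\log d)$ queries. We ask how many queries are needed to learn at all. The answer is $(d-r)\log_2H_r+O(d)$, where $H_r$ is the harmonic number; at balanced rank this is $\Theta(d\log\log d)$. That many queries are necessary for sublinear regret and sufficient for logarithmic regret. We then determine the cost of approaching the optimal coefficient. If $d=2r$ and the means are $\gamma$-separated with $\gamma\le d^{-8}$, coming within a factor $1+\varepsilon$ takes $\Theta(d\log\min\{d,\varepsilon^{-1}\log(1/\gamma)\})$ queries. For polynomial separation and fixed $\varepsilon$, near-optimal regret therefore costs the same order as sublinear regret. Without separation, every bounded factor costs the same order as exact optimality.

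## 1 Introduction

A *matroid semi-bandit* learner plays one basis per round and sees the reward of every arm in it (Kveton et al., 2014). When the matroid is known, the optimal regret is asymptotically $C^\star(\mu)\log T$ (Talebi & Proutière, 2016). Nguyen & Dam (2026) hide the matroid and show that finitely many independence queries, in expectation, still suffice. For distinct means and balanced rank ($r,d-r=\Theta(d)$), attaining $C^\star$ takes $\Theta(d\log d)$ queries. Their lower bound reads the matroid off the exact limiting sampling rates, so it does not apply to a policy that is even one percent suboptimal. We ask which part of this cost pays for the constant and which part pays for learning itself.

There are two obvious guesses, and both are wrong. The first is that $O(d)$ queries suffice, since that is the cost of a greedy scan. But to observe an arm, the learner must know a basis containing it, and finding such bases for all arms has superlinear cost. The second is that every arm needs its own exchange partner, at $\log_2r$ queries each. But arms can be exchanged in blocks, without learning which arm replaces which.

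**Contributions.**

- **The cost of learning.** Sublinear regret requires $(d-r)\log_2H_r$ expected queries, and $10d$ more suffice for logarithmic regret (Theorem 1). The proof also determines, up to $O(d)$, the query complexity of covering a matroid by bases.
- **Near-optimal regret below $d\log d$.** For every $\rho>1$, our block-exchange policy BEX has coefficient at most $\rho C^\star$. For fixed $\rho$ and polynomially separated means, it makes $O(d\log\log d)$ expected queries (Theorem 2).
- **Matching lower bounds.** At $d=2r$ we obtain the order of the trade-off between queries and the regret coefficient, and its leading constant at polynomially small $\varepsilon$ (Theorem 3 and Corollary 1).

## 2 Model and regret benchmark

**Notation.** Put $q=d-r$ and $H_r=\sum_{k\le r}1/k$, where $1\le r<d$. We write $\log$ for the natural logarithm, $\mathrm{kl}$ for Bernoulli divergence, and $\mathrm{Ent}$ for entropy in bits. Constants in query bounds are absolute.

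**Interaction and structural access.** An *instance* is a loopless rank-$r$ matroid $\mathcal M$ on $E=[d]$ with a vector $\mu\in(0,1)^d$ of **distinct** means. A policy knows $d$ and $r$. Before each round it may ask finitely many queries of the form "is $S$ independent?". It then plays $A_t$, which must almost surely be a basis, and observes an independent Bernoulli$(\mu_i)$ reward for each $i\in A_t$.

Let $\ell_\mu(A)$ be the mean reward of the optimal basis minus that of $A$. The regret is $R(T)=\mathbb E\sum_{t\le T}\ell_\mu(A_t)$. Let $N_i(T)$ count plays of arm $i$ and $Q_T$ count queries through round $T$, and put $Q_\infty=\sup_TQ_T$. The *separation* $\gamma(x)$ of $x\in[0,1]^d$ is the least distance between two entries of $(0,x_1,\dots,x_d,1)$. It is at most $1/3$.

**Exchanges.** For a basis $B$ and $i\notin B$, let $\Gamma_B(i)=\{j\in B:B-j+i\text{ is a basis}\}$. The only circuit in $B+i$ is $\Gamma_B(i)+i$. Hence, for $P\subseteq B$,
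$$P+i\text{ is dependent}\iff\Gamma_B(i)\subseteq P.\tag{1}$$
A basis $B$ is suboptimal exactly when $\mu_i>\mu_j$ for some $i\notin B$ and $j\in\Gamma_B(i)$. See Oxley (2011) for matroid background.

**Benchmark.** For $\gamma(x)>0$, let $B(x)$ be the maximum-weight basis, which greedy finds with at most $d$ queries. The *partner* $j(i)$ of $i\notin B(x)$ minimizes $x_j$ over $\Gamma_{B(x)}(i)$. Set
$$\Delta_i(x)=x_{j(i)}-x_i,\qquad I_i(x)=\mathrm{kl}(x_i,x_{j(i)}),\qquad C^\star(\mu)=\sum_{i\notin B(\mu)}\frac{\Delta_i(\mu)}{I_i(\mu)}.$$

**Definition 1.** A policy is *consistent* if $R(T)=o(T)$ on every instance. It is *$\rho$-competitive* if $\limsup_TR(T)/\log T\le\rho C^\star(\mu)$ on every instance. Let $\mathcal Q_\rho(d,r,\gamma)$ be the infimum, over $\rho$-competitive policies, of the supremum of $\mathbb EQ_\infty$ over instances with $\gamma(\mu)\ge\gamma$.

We use one earlier algorithm, as a fallback. By Nguyen & Dam (2026, Theorem 4.1), their policy ECR-KL satisfies, on every instance,
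$$R(T)/\log T\to C^\star(\mu),\qquad \mathbb EQ_\infty\le2d\,(d+q\lceil\log_2r\rceil)\le2d^3.\tag{2}$$

Table 1: Optimal expected queries per outside arm at $d=2r$. Polynomial separation means $\gamma=d^{-c}$ for a fixed $c\ge8$.

| Regret guarantee | Separation | Queries divided by $q$ | Source |
|---|---|---|---|
| Sublinear, or logarithmic | arbitrary | $\log_2\log d+O(1)$ | Theorem 1 |
| $(1+\varepsilon)C^\star$, fixed $\varepsilon$ | polynomial | $\Theta(\log\log d)$ | Corollary 1 |
| $(1+d^{-a})C^\star$, fixed $a>0$ | polynomial | $(\min\{2a,1\}+o(1))\log_2d$ | Corollary 1 |
| $\rho C^\star$, any $\rho>1$ | arbitrary | $(1+o(1))\log_2d$ | Theorems 2, 3 |
| Exactly $C^\star$ | arbitrary | $\Theta(\log d)$ | Nguyen & Dam (2026) |

## 3 The BEX algorithm

BEX covers the arms by bases, uses this cover to estimate the means, and builds one exploration plan. It follows the plan for as long as fresh rewards agree with the estimate.

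### 3.1 Cover construction

Let $D$ be a known basis of a loopless matroid on $D\sqcup X$. A *block cover* is a partition of $X$ into blocks $X_a$, together with sets $Y_a\subseteq D$ such that every $(D\setminus Y_a)\cup X_a$ is a basis.

We store the blocks at the nodes of a binary heap, so that each block is independent and lies in the closure of its parent. Inserting an element takes one bisection along a path of logarithmic length. The closure property then lets a block reuse its parent's completion to a basis, which makes completions cheap.

**Lemma 1 (Block cover).** *If $|D|=s\ge1$ and $|X|=n\ge1$, a deterministic algorithm finds a block cover with at most $n\log_2(H_s+s/n)+8n$ queries.*

Appendix B gives the construction.

### 3.2 Learning and tests

Fix $\lambda>1$, and put
$$\delta=\frac1{10d^3},\qquad\tau(x)=\frac{(1-1/\lambda)\,\gamma(x)^3}{12}.$$
Call $x$ *close to* $\mu$ if $\gamma(x)>0$ and $\|x-\mu\|_\infty\le3\tau(x)$.

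A *plan* for $x$ consists of $B=B(x)$, a partition $X_1,\dots,X_m$ of $E\setminus B$, bases $A_a\supseteq X_a$, and rates $v_a$ with
$$\lambda^2/I_i(x)\le v_a\le\lambda^3/\gamma(x)^2\qquad(i\in X_a).\tag{3}$$
Its *cost* is $\sum_{a=1}^mv_a\ell_\mu(A_a)$. A *planner* is a deterministic oracle procedure that returns a plan for any $x$ with $\gamma(x)>0$.

**Algorithm 1 (BEX).**

1. **Cover.** Find a basis greedily and apply Lemma 1. This gives at most $q+1$ bases whose union is $E$.
2. **Survey.** Play these bases in cycles, recording one observation per arm per cycle. Let $x$ be the vector of sample means. Stop after the first cycle $n$ with $\sqrt{\log(4dn^2/\delta)/(2n)}\le\tau(x)$. Fix this $x$ and $\tau=\tau(x)$.
3. **Plan.** Run the planner on $x$. Add $A_0=X_0=B$ with rate $v_0=\tau^{-2}$. Put $n_0=\lceil\tau^{-2}\log(d/(\delta\tau^2))\rceil$.
4. **Stages.** For $k=1,2,\dots$:
   - *Explore.* For each $a\ge0$, bring the number of exploration plays for block $a$ up to $n_0+\lceil kv_a\rceil$ by playing $A_a$. For $i\in X_a$, let $\hat\mu_i$ be its sample mean over those plays.
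   - *Test.* If $\|\hat\mu-x\|_\infty>2\tau$, raise an *alarm* and run a fresh copy of ECR-KL forever.
   - *Exploit.* Otherwise play $B$ for $\lceil e^k\rceil$ rounds.

**Lemma 2 (From plans to policies).** *Suppose the planner never uses more than $3d^3$ queries. On a given instance, suppose that for every $x$ close to $\mu$ it uses at most $\bar Q$ queries and returns a plan of cost at most $\bar C$. Then*
$$\mathbb EQ_\infty\le q\log_2H_r+9d+\bar Q,\qquad\limsup_{T\to\infty}\frac{R(T)}{\log T}\le\max\{\bar C,C^\star(\mu)\}.$$

Appendix C proves the lemma.

## 4 Query complexity of learning

**Theorem 1 (Sublinear regret).** *(i) For every consistent policy and every vector of distinct means, some loopless rank-$r$ partition matroid has*
$$\mathbb EQ_\infty\ge(d-r)\log_2H_r.$$
*(ii) There is a policy that, on every instance, has $\limsup_TR(T)/\log T<\infty$ and*
$$\mathbb EQ_\infty\le(d-r)\log_2H_r+10d.$$

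*Proof sketch.* A consistent policy eventually plays every arm. Put each outside arm in group $k$ of a partition matroid with probability $1/(kH_r)$. A proposed basis with $n$ new arms can be filled in $n!$ ways, and each has probability at most $1/(n!\,H_r^n)$. The factorials cancel, so no choice of block sizes helps. Any fixed cover is valid with probability at most $H_r^{-q}$, and the oracle must supply the missing bits. For (ii), the planner reuses the initial cover. See Appendix D. □

The initial cover may be a poor way to explore. It can bundle arms that need different sampling rates, and it can displace valuable basis elements. To measure the cost of avoiding this, define
$$K(\rho,\gamma)=1+\frac{\log(1/\gamma)}{\log\rho}.$$

**Theorem 2 (Near-optimal regret).** *For every $\rho>1$ there is a planner for which BEX is $\rho$-competitive and, with $K=K(\rho,\gamma(\mu))$,*
$$\mathbb EQ_\infty\le q\log_2H_r+q\log_2\min\{r,\,K(K+H_r)\}+31d.$$
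*The policy is not given $\gamma(\mu)$.*

*Proof sketch.* A search over $O(K)$ cells finds each arm's gap and divergence up to a factor $\rho^{1/8}$. We group arms with similar gaps, divergences and means. Each group is covered in a minor where only suitable basis elements can be displaced. A basis element occurs in $O(K)$ of these minors, which bounds the total cost in Lemma 1. See Appendix E. □

## 5 Structural lower bounds and the trade-off

**Theorem 3 (Approximate rates reveal structure).** *Let $2\le r<d$, $\rho>1$ and $0<\gamma\le d^{-8}$.*

*(i)* $\mathcal Q_\rho(d,r,\gamma)\ge q\log_2\min\{r,K(\rho,\gamma)\}-14q$.

*(ii) If $d=2r$, then* $\mathcal Q_\rho(d,r,\gamma)\ge r\log_2\min\{r,(\rho-1)^{-2}\}-36r$.

Letting $\gamma\downarrow0$ in (i) extends the $q\log_2r$ bound of Nguyen & Dam, up to $14q$, from exact optimality to every finite ratio. The ratio may even depend on $d$.

*Proof sketch.* A competitive policy cannot undersample any arm, and its total oversampling is limited. On our hard instances, its counts determine the optimal rates, rounded to powers of $\rho$, up to $O(q)$ bits. This gives (i). In (ii), the hidden structure matches outside arms to basis arms. An outside arm's count locates its partner's mean. The number of rounds in which a basis arm is *absent* locates the mean of the arm replacing it. These two sources of information add. See Appendix F. □

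**Corollary 1 (The trade-off).** *Let $d=2r\ge4$, $0<\varepsilon\le1$ and $0<\gamma\le d^{-8}$. Then*
$$\mathcal Q_{1+\varepsilon}(d,r,\gamma)=\Theta\!\left(d\log\min\left\{d,\frac{\log(1/\gamma)}{\varepsilon}\right\}\right),$$
$$\mathcal Q_{1+\varepsilon}(d,r,\gamma)=r\log_2\min\{r,\varepsilon^{-2}\}+O\big(d\log\log(1/\gamma)\big).$$

Up to the error term, each bit of accuracy costs two queries per outside arm, until the cost saturates at $\varepsilon=r^{-1/2}$.

## 6 Relation to prior work

The closest work is Nguyen & Dam (2026). The model, the anchor family of partition matroids, the prefix search for partners, and the idea of decoding structure from sampling rates are theirs. Their Theorems 5.1 and 5.2 give the bounds $q\log_2r$ and $\frac{113}{49}(d+q\lceil\log_2r\rceil)$ for exact optimality with distinct means. Earlier access bounds grow with the horizon (Delage & Gaudel, 2025; Kim et al., 2025). Our sequence of estimation, planned exploration and fallback follows Lattimore & Szepesvári (2017). The lower bound on sampling rates is the argument of Lai & Robbins (1985).

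Learning a partition matroid, or the components of a matroid, takes $\Theta(d\log d)$ independence queries in the worst case (Chakrabarty & Liao, 2024; Aprile & Ronco, 2026). Quanrud (2023) finds covers by nearly the fewest bases, whereas we allow any number. Lemma 1 borrows bisection along a heap path from Gonnet & Munro (1986) and group testing by binary splitting from Hwang (1972). We know of no earlier $\Theta(d\log\log d)$ bound for covering a matroid by bases.

## 7 Limitations and conclusion

The upper bounds assume distinct means; with ties the survey need not stop. The regret guarantees are asymptotic, and the survey is long when $\gamma(\mu)$ is small. Theorem 1(i) uses the rule that every action is a basis, since singletons would otherwise give a free cover. For fixed $\varepsilon$ and polynomial separation, we place the coefficient of $q\log_2\log d$ between $1$ and $3$ but do not determine it. We report no experiments.

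Being able to observe every arm costs about $\log_2\log r$ queries per arm. The rest of the $\log_2r$ queries needed for exact optimality pays for very fine accuracy or very small gaps.

## A Preliminaries

**Lemma A.1 (Stability).** *Let $g=\gamma(x)>0$ and $x_i<x_j$. If $|p-x_i|$ and $|p'-x_j|$ are at most $3\tau(x)$, then $0<p<p'<1$ and*
$$\frac{p'-p}{x_j-x_i},\ \ \frac{\mathrm{kl}(p,p')}{\mathrm{kl}(x_i,x_j)}\in[1/\lambda,\lambda].$$
*If $x$ is close to $\mu$, then $B(x)=B(\mu)$ and $g\ge\gamma(\mu)/2$, and $\Delta_i(x),I_i(x)$ are within a factor $\lambda$ of $\Delta_i(\mu),I_i(\mu)$.*

*Proof.* Write $\tau=\tau(x)$. Since $3\tau\le g/36$, both pairs are increasing and lie in $[g/2,1-g/2]^2$. On this square, both partial derivatives of $\mathrm{kl}$ have absolute value at most $4/g$. The divergence therefore changes by at most
$$24\tau/g=2(1-1/\lambda)g^2\le(1-1/\lambda)\,\mathrm{kl}(x_i,x_j),$$
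by Pinsker's inequality. The gap changes by at most $6\tau\le(1-1/\lambda)g$. Now use $2-1/\lambda\le\lambda$.

If $x$ is close to $\mu$, the two vectors have the same order, hence the same greedy basis and partners. Also $\gamma(\mu)\le g+6\tau\le2g$. □

**The anchor family.** Fix anchors $b_1,\dots,b_r$, and call the other $q$ arms *outside*. For $\theta\in[r]^q$, the bases of $\mathcal M_\theta$ take one element from each group $\{b_k\}\cup\{i:\theta_i=k\}$.

Fix $\mu$ and a random label vector $\Theta$. Let $\Omega$, independent of $\Theta$, consist of all potential rewards and the policy's seed. Let $\mathsf W_T$ be the string of oracle answers through round $T$. The next lemma is from Nguyen & Dam (2026); their proof works for any prior.

**Lemma A.2 (Answer strings).** *The pair $(\Omega,\mathsf W_T)$ determines $A_1,\dots,A_T$, and the mutual information satisfies $I(\Theta;\Omega,\mathsf W_T)\le\mathrm{Ent}(\mathsf W_T\mid\Omega)\le\mathbb EQ_T$.*

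*Proof.* Given $\Omega$, the run through round $T$ is a binary decision tree, and $\mathsf W_T$ names its leaf. The leaves form a prefix-free code, whose expected length is at least its entropy. Independence gives $I(\Theta;\Omega,\mathsf W_T)=I(\Theta;\mathsf W_T\mid\Omega)$, which yields the first inequality. □

A lower bound on $\mathbb EQ_\infty$ averaged over $\Theta$ holds for at least one $\theta$.

## B Proof of Lemma 1

First suppose $n\le s$, and write $X=\{e_1,\dots,e_n\}$.

**Insertion.** Take nodes $1,\dots,n$, where $t\ge2$ has parent $\lfloor t/2\rfloor$. Node $t$ holds a set $S_t$, initially empty. It *accepts* $e$ if $S_t+e$ is independent.

Process $e_1,\dots,e_n$ in order. If the root accepts $e_t$, put it there; this always happens for $t=1$. Otherwise consider the path from the root to node $t$. Every earlier $e_{t'}$ was placed at a node numbered at most $t'$. So node $t$ is empty, and it accepts $e_t$ by looplessness.

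Bisect the path, keeping a rejecting upper endpoint and an accepting lower endpoint. This needs no monotonicity along the path. It ends at an accepting node whose parent rejects, and we put $e_t$ in that node. The bisection uses at most $\lceil\log_2\lfloor\log_2t\rfloor\rceil\le\log_2H_s+2$ queries.

The sets stay independent and only grow. At the end, therefore,
$$S_t\subseteq\mathrm{cl}(S_{\lfloor t/2\rfloor})\qquad(t\ge2).\tag{4}$$
The nonempty sets $S_t$ are the blocks.

**Completing the root.** Let $a=|S_1|\ge1$. Split $D$ into $a$ lists of length at most $\lceil s/a\rceil$. Starting from $S_1$, handle each list as follows. Ask whether all its remaining elements can be added, and add them if so. Otherwise bisect to find the shortest prefix that cannot be added. Discard the last element of that prefix, add the others, and repeat with the rest of the list.

The final set is independent and spans $D$, so it is a basis. The set $Y_1$ of discarded elements thus has size $a$. There are at most $a$ successful list tests, $a$ failed tests and $a$ bisections. They use at most $a(3+\log_2(s/a))$ queries.

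**Completing the other blocks.** Proceed downward. Let $S_t\ne\varnothing$ have parent $p$, whose set is nonempty by (4). Put $Z=D\setminus Y_p$, so that $Z\cup S_p$ is a basis.

By (4), $S_t$ extends to a basis $S'$ of $\mathrm{cl}(S_p)$. The set $Z\cup S'$ is spanning and has at most $s$ elements, so it is a basis. Hence $Z\cup S_t$ is independent. Since $Z\cup Y_p=D$ is spanning, a greedy scan of $Y_p$ extends $Z\cup S_t$ to a basis. Let $Y_t$ be the rejected elements.

The scan costs $|Y_p|=|S_p|$ queries. Each node has at most two children, so all these scans cost at most $2n$.

**Total.** Including the $n$ root tests, and using $a\log_2(n/a)\le n$, the count is at most
$$3n+(n-a)(\log_2H_s+2)+a\big(3+\log_2(s/a)\big)\le n\log_2\max\{H_s,s/n\}+7n.$$

If $n>s$, split $X$ as evenly as possible into $\lceil n/s\rceil$ parts. Each has size $n'\in[s/2,s]$, so $\max\{H_s,s/n'\}\le2H_s$. Treating the parts separately costs at most $n\log_2H_s+8n$. □

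## C Proof of Lemma 2

**Survey.** Let $n_*$ be the number of survey cycles. For all large $n$, the survey has stopped by cycle $n$ whenever the sample means at $n$ are within $\gamma(\mu)/4$ of $\mu$. Hoeffding's inequality then gives
$$\mathbb P(n_*>n)\le2de^{-n\gamma(\mu)^2/8}.$$
Thus $n_*$ has all moments, and the survey has finite expected regret. The stopping rule gives $\gamma(x)\ge\tau\ge n_*^{-1/2}$. By (3), $n_0$ and all $v_a$ are bounded by a fixed polynomial in $n_*$.

**Queries.** By Lemma 1, Step 1 uses at most
$$d+q\log_2(H_r+r/q)+8q\le q\log_2H_r+d+2r+8q\le q\log_2H_r+9d-1$$
queries. A union bound over arms and cycles shows that $\|x-\mu\|_\infty\le\tau$ except with probability $\sum_n\delta/(2n^2)\le\delta$.

Condition on the history after Step 3. The schedule up to an alarm is now fixed, and its observations are fresh. If $\|x-\mu\|_\infty\le\tau$, an alarm requires a deviation above $\tau$ at some sample size above $n_0$. This has probability at most
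$$2d\sum_{n>n_0}e^{-2n\tau^2}\le d\tau^{-2}e^{-2n_0\tau^2}\le\delta.$$
Hence $\mathbb P(\text{alarm})\le2\delta$. By (2), the expected number of queries after Step 1 is at most $\bar Q+3d^3\delta+4d^3\delta\le\bar Q+1$.

**Exploitation.** Keep the same conditioning. If $B$ is optimal, exploitation is free. Otherwise choose $i\notin B$ and $j\in\Gamma_B(i)$ with $\mu_i>\mu_j$.

If $\mu_j<x_j-3\tau$, passing test $k$ requires $\hat\mu_j>\mu_j+\tau$. This has probability at most $e^{-2k}$.

Otherwise $\mu_i>x_j-3\tau\ge x_{j(i)}-3\tau$, while passing requires $\hat\mu_i\le x_i+2\tau$. Let $i\in X_a$. Chernoff's bound, Lemma A.1 and (3) bound the probability by
$$\exp\{-kv_a\,\mathrm{kl}(x_i+2\tau,\,x_{j(i)}-3\tau)\}\le e^{-\lambda k}.$$
The expected exploitation regret is therefore at most $r\sum_k\lceil e^k\rceil e^{-\min\{2,\lambda\}k}<\infty$, uniformly over histories.

**Exploration and fallback.** At most $1+\log T$ stages start by round $T$. The pathwise exploration loss $F_T$ through $T$ thus satisfies
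$$F_T\le\sum_{a=0}^m\big(n_0+1+v_a(1+\log T)\big)\ell_\mu(A_a).$$
For $T\ge3$, the ratio $F_T/\log T$ is dominated by a polynomial in $n_*$, which is integrable. If an alarm occurs, the ratio tends to zero. If none occurs, the strong law gives $\|x-\mu\|_\infty\le2\tau$ almost surely. Then $x$ is close to $\mu$, so $\ell_\mu(A_0)=0$ and the limit superior is at most $\bar C$. The reverse Fatou lemma gives
$$\limsup_T\mathbb EF_T/\log T\le\bar C\,\mathbb P(\text{no alarm}).$$
By (2), the fallback contributes at most $C^\star(\mu)\,\mathbb P(\text{alarm})$ to the coefficient. Adding the two bounds finishes the proof. □

## D Proof of Theorem 1

**Lemma D.1 (Harmonic prior).** *Let the $\Theta_i$ be independent, with $\mathbb P(\Theta_i=k)=1/(kH_r)$. If fixed $r$-sets $A_1,\dots,A_T$ cover $E$, then all of them are bases of $\mathcal M_\Theta$ with probability at most $H_r^{-q}$.*

*Proof.* Reveal each outside arm's label when the arm first appears. Suppose $A_t$ contains $n$ new outside arms, and condition on all earlier labels. If two of its other $r-n$ elements share a group, $A_t$ is not a basis. Otherwise they leave $n$ groups $k_1<\dots<k_n$ vacant, and the new arms must fill these in some order. Since $k_h\ge h$, the probability is
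$$n!\prod_{h=1}^n\frac1{k_hH_r}\le H_r^{-n}.$$
Multiply over $t$. Each outside arm is new exactly once. □

In particular, an algorithm with at most $Q$ queries outputs a valid cover with probability at most $2^QH_r^{-q}$ under this prior. The cover in Step 1 is thus optimal up to $O(d)$ queries, even among bounded-error algorithms.

*Proof of (i).* On any instance, a consistent policy plays every arm almost surely. Suppose instead that arm $i$ is never played with positive probability. Raise $\mu_i$ above all other means. The two runs can be coupled until $i$ is first played, so that probability is unchanged. But $i$ now belongs to the unique optimal basis, and the regret is linear.

Use the harmonic prior, and let $G_T$ be the event that $A_1,\dots,A_T$ cover $E$. We have shown that $\mathbb P(G_T)\to1$.

For almost every value of $\Omega$, the runs on all $r^q$ matroids play only bases. Fix such a value, and an answer string whose actions cover $E$. Every $\theta$ producing this string makes all those actions bases. By Lemma D.1, the string has conditional probability at most $H_r^{-q}$. Lemma A.2 gives
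$$\mathbb EQ_T\ge\mathrm{Ent}(\mathsf W_T\mid\Omega)\ge\mathbb P(G_T)\,q\log_2H_r.$$
Let $T\to\infty$. □

*Proof of (ii).* Take $\lambda=2$. The planner finds $B(x)$ with at most $d$ queries. It makes each arm outside $B(x)$ a singleton block, assigns it a basis from the initial cover that contains it, and sets its rate to $4/\gamma(x)^2$. Pinsker's inequality gives (3). If $x$ is close to $\mu$, the cost is at most $16qr/\gamma(\mu)^2$. Apply Lemma 2 with $\bar Q=d$. □

## E Proof of Theorem 2

Take $\lambda=\rho^{1/8}$. Given $x$, compute $B=B(x)$ and put
$$g=\gamma(x),\qquad L=\log_\lambda(1/g),\qquad J=4L+3.$$

**Types.** For $i\notin B$ and $j\in B$ with $x_j>x_i$, the *type* of $(i,j)$ is
$$(u,w)=\big(\lfloor\log_\lambda(x_j-x_i)\rfloor,\ \lfloor\log_\lambda\mathrm{kl}(x_i,x_j)\rfloor\big).$$
The gap lies in $[g,1]$ and the divergence in $[g^2,1/g]$. So $u$ takes at most $L+2$ values and $w$ at most $3L+2$. Both are nondecreasing in $x_j$ and nonincreasing in $x_i$. Hence at most $J$ types occur for a fixed $i$, and at most $J$ for a fixed $j$.

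**The planner.** First suppose $J(J+H_r)<r$. For each $i\notin B$, list the basis elements with $x_j>x_i$ in decreasing order. The list contains $\Gamma_B(i)$ and splits into at most $J$ consecutive cells of constant type. By (1), the partner $j(i)$ lies in the first cell at whose end the prefix, together with $i$, is dependent. Bisection finds this cell $D_i$ with at most $\lceil\log_2J\rceil$ queries.

If $D_i$ has type $(u,w)$, assign $i$ to the *class* $(u,w,h)$, where
$$h=\left\lfloor\frac{x_i}{(\lambda-1)\lambda^u}\right\rfloor.$$
For a nonempty class $X$, put $D=\bigcup_{i\in X}D_i$. Contract $B\setminus D$ and restrict to $D\cup X$. In this minor $D$ is a basis. No $i\in X$ is a loop, by (1) and $j(i)\in D$. A query $S$ to the minor is the single query $S\cup(B\setminus D)$ to $\mathcal M$.

Lemma 1 therefore gives blocks $X_a\subseteq X$ and bases $A_a=(B\setminus Y_a)\cup X_a$ with $Y_a\subseteq D$. Give each such block the rate $v_a=\lambda^{2-w}$. Then
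$$\lambda^2/I_i(x)\le v_a\le\lambda^3/I_i(x)\qquad(i\in X_a),\tag{5}$$
which implies (3).

If $J(J+H_r)\ge r$, find every partner exactly by bisection instead. Use singleton blocks, bases $B-j(i)+i$, and rates $\lambda^2/I_i(x)$. Again (5) holds.

**Queries.** In the first case, each $j\in B$ lies in the set $D$ of at most $2J$ classes. Indeed, $j\in D_i$ forces the type of $i$'s class to be that of $(i,j)$, which leaves at most $J$ choices. Given this type, $x_i\in(x_j-\lambda^{u+1},x_j-\lambda^u]$, which leaves at most two values of $h$.

Thus $\sum|D|\le2Jr$ and $\sum|X|=q$, summing over classes. By Lemma 1 and concavity, the covers cost at most
$$q\log_2(H_r+2Jr/q)+8q\le q\log_2(H_r+J)+3r+8q.$$
Here we used $H_r+2Jr/q\le(H_r+J)(1+2r/q)$. In the second case the searches cost at most $q\lceil\log_2r\rceil$. Including greedy and the cell searches, the planner always uses at most
$$q\log_2\min\{r,J(J+H_r)\}+10d\le3d^3$$
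queries. If $x$ is close to $\mu$, then $g\ge\gamma(\mu)/2\ge\gamma(\mu)^2$, so $J\le64K$. We may therefore take
$$\bar Q=q\log_2\min\{r,K(K+H_r)\}+22d.$$

**Cost.** Let $x$ be close to $\mu$, so that $B$ is optimal. Take $i\in X_a$ and $j\in B\setminus A_a$. In the first case, $j\in D_{i'}$ for some $i'$ in the class of $i$. Hence
$$x_j-x_i=(x_j-x_{i'})+(x_{i'}-x_i)\le\lambda^{u+1}+(\lambda-1)\lambda^u\le\lambda^2\Delta_i(x).$$
The final bound is immediate in the second case. Since $6\tau(x)\le(1-1/\lambda)\Delta_i(x)$, Lemma A.1 and (5) give
$$\mu_j-\mu_i\le\lambda^3\Delta_i(x)\le\lambda^4\Delta_i(\mu),\qquad v_a\le\lambda^4/I_i(\mu).$$
Pair $X_a$ with $B\setminus A_a$ arbitrarily. Then $\ell_\mu(A_a)\le\lambda^4\sum_{i\in X_a}\Delta_i(\mu)$, and the plan costs at most $\lambda^8C^\star(\mu)=\rho C^\star(\mu)$. Lemma 2 completes the proof. □

## F Proofs of Theorem 3 and Corollary 1

### F.1 Rounded sampling rates

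Use the anchor family, with every anchor mean $\nu_k$ above every outside mean $\mu_i$. Define
$$z_i=\big\lfloor-\log_\rho\mathrm{kl}(\mu_i,\nu_{\Theta_i})\big\rfloor.$$

**Lemma F.1.** *Suppose $2\mu_i\le\nu_{\Theta_i}\le1/2$ almost surely for every outside arm. Then every $\rho$-competitive policy has $\mathbb EQ_\infty\ge\mathrm{Ent}(z)-11q$. If $\Theta$ is always a bijection and $z'_k=z_{\Theta^{-1}(k)}$, then also $\mathbb EQ_\infty\ge\mathrm{Ent}(z,z')-22q$.*

*Proof.* Fix $\theta$ in the support. Put $c_i=\Delta_i(\mu)/I_i(\mu)$ and $\xi_i=I_i(\mu)N_i(T)/\log T$. For $2p\le\nu\le1/2$,
$$\frac{\nu-p}4\le\frac{(\nu-p)^2}{2\nu}\le\mathrm{kl}(p,\nu)=\int_p^\nu\frac{s-p}{s(1-s)}\,ds\le2(\nu-p).$$
So $c_i\in[1/2,4]$. The partition structure gives $R(T)/\log T=\sum_ic_i\mathbb E\xi_i$ and $C^\star=\sum_ic_i$.

*Undersampling.* Let $0<b<1/I_i(\mu)$. Choose $\mu_i'>\nu_{\theta_i}$, different from the other means, and $\beta$ with $b\,\mathrm{kl}(\mu_i,\mu_i')<\beta<1$. When $\mu_i$ is replaced by $\mu'_i$, arm $i$ is in the optimal basis. Competitiveness and Markov's inequality give $\mathbb P'(N_i(T)\le b\log T)=O(\log T/T)$ under this alternative.

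Under the original means, apply the strong law to arm $i$'s rewards. With probability $1-o(1)$, the log-likelihood ratio of its first $n$ rewards is at most $\beta\log T$ for all $n\le b\log T$. Changing measure gives
$$\mathbb P(N_i(T)\le b\log T)\le T^\beta\,O(\log T/T)+o(1)\to0.$$
Hence $\mathbb P(\xi_i<1/\rho)\to0$ and $\mathbb E(1-\xi_i)_+\to0$.

*Oversampling.* We have
$$\sum_ic_i\mathbb E(\xi_i-1)_+=\frac{R(T)}{\log T}-C^\star+\sum_ic_i\mathbb E(1-\xi_i)_+.$$
The bounds on $c_i$ give $\limsup_T\sum_i\mathbb E(\xi_i-1)_+\le8(\rho-1)q$.

*Decoding.* Let $\hat z_i=\lfloor\log_\rho(N_i(T)/\log T)\rfloor$, clipped to a fixed finite integer interval containing all possible coordinates of $z$. For $y\ge\rho$ we have $\log_\rho y\le(y-1)/(\rho-1)$. So on $\{\xi_i\ge1/\rho\}$,
$$|\hat z_i-z_i|\le1+\frac{(\xi_i-1)_+}{\rho-1}.$$
The complementary event has vanishing probability and bounded error. Thus $\limsup_T\sum_i\mathbb E|\hat z_i-z_i|\le9q$. The same holds after averaging over the finitely many $\theta$.

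An integer variable $Y$ satisfies $\mathrm{Ent}(Y)\le\log_23+\mathbb E|Y|$, by comparison with the distribution $2^{-|y|}/3$. Since $(\Omega,\mathsf W_T)$ determines $\hat z$, Lemma A.2 yields
$$\mathrm{Ent}(z)\le\mathbb EQ_T+\sum_i\mathrm{Ent}(z_i-\hat z_i)\le\mathbb EQ_\infty+11q+o(1).$$

For a bijection, arm $\Theta^{-1}(k)$ is played exactly $T-N_{b_k}(T)$ times. Rounding this count in the same way estimates $z'_k$ without knowledge of $\Theta$. These errors are a permutation of the previous ones, so they add at most $11q+o(1)$ bits. □

We also use the following fact. The function $\mathrm{kl}(p,\nu)$ is convex in each argument and vanishes at $p=\nu$. Hence, with either endpoint fixed,
$$\text{multiplying the gap }\nu-p\text{ by }\sigma\ge1\text{ multiplies }\mathrm{kl}(p,\nu)\text{ by at least }\sigma.\tag{6}$$

### F.2 Many scales: Theorem 3(i)

Put
$$\sigma=\max\{\rho,e^{1/r}\},\qquad n=\min\left\{r,\ 1+\left\lfloor\frac{\log(1/\gamma)}{4\log\sigma}\right\rfloor\right\}.$$
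If $\sigma=e^{1/r}$, then $n=r$, because $\log(1/\gamma)\ge4$. In either case $n\ge\min\{r,K(\rho,\gamma)/5\}$.

Give the outside arms means $\gamma,2\gamma,\dots,q\gamma$. Set $\nu_k=\sigma^{1-k}/4$ for $k\le n$, and $\nu_k=1/2+k/(4r)$ for $k>n$. Since $\gamma\le d^{-8}$, we have $\nu_n\ge\gamma^{1/4}/4\ge2q\gamma$, and any two anchor means differ by at least $\gamma^{1/4}/(4r)\ge\gamma$. The separation is therefore at least $\gamma$.

Let $\Theta$ be uniform on $[n]^q$. For a fixed outside arm, two different labels give gaps whose ratio is at least $\sigma\ge\rho$. By (6), they give different values of $z_i$. Thus $\mathrm{Ent}(z)=q\log_2n$. Lemma F.1 proves (i), since $11+\log_25<14$. □

### F.3 Fine accuracy: Theorem 3(ii)

Let $\varepsilon=\rho-1$. The claimed bound is negative if $\varepsilon>1/16$. Otherwise put
$$n=\big\lfloor\min\{\sqrt r,1/(16\varepsilon)\}\big\rfloor\ge\tfrac1{32}\min\{\sqrt r,1/\varepsilon\}.$$
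Divide the outside arms into $n$ *bands* of size at most $\lceil r/n\rceil$, and do the same for the anchors. Cut $[1/8,3/16]$ into $2n$ equal pieces, and spread the outside bands evenly within alternate pieces, one band per piece. Place the anchor bands in $[3/8,7/16]$ in the same way. The separation is at least $1/(64r)\ge\gamma$, and the hypothesis of Lemma F.1 holds.

Let $\Theta$ be a uniform bijection. All gaps are below $1/2$, and different bands are at least $1/(32n)\ge\varepsilon/2$ apart. Moving one endpoint to another band therefore changes the gap by a factor of at least $\rho$. By (6), $z_i$ determines the band of $i$'s anchor, and $z'_k$ determines the band of the arm matched to $b_k$. Let $U$ be the list of all these bands, so that $\mathrm{Ent}(z,z')\ge\mathrm{Ent}(U)$.

Let $n_{ab}$ count the arms of band $a$ matched into anchor band $b$. Exactly $\prod_{a,b}n_{ab}!$ bijections agree with a given $U$. Let $n(i)$ be the value $n_{ab}$ for the bands of $i$ and its anchor. Then
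$$\log_2\prod_{a,b}n_{ab}!\le\sum_i\log_2n(i),\qquad\mathbb E\,n(i)\le1+\frac{(r/n)^2}{r-1}\le\frac{3r}{n^2}.$$
Jensen's inequality and $r!\ge(r/e)^r$ give
$$\mathrm{Ent}(U)\ge\log_2r!-r\log_2\frac{3r}{n^2}\ge r\log_2\frac{n^2}{3e}\ge r\log_2\min\{r,\varepsilon^{-2}\}-14r.$$
Lemma F.1 proves (ii). □

### F.4 Proof of Corollary 1

In the stated range, $K=K(1+\varepsilon,\gamma)=\Theta(\varepsilon^{-1}\log(1/\gamma))$ and $H_r=O(\log(1/\gamma))=O(K)$. Since also $H_r\le r$, Theorem 2 gives both upper bounds.

Theorem 3(i) gives the first lower bound when $\min\{r,K\}\ge2^{28}$. Otherwise the claimed order is $\Theta(d)$, which follows from Theorem 1(i), since that bound holds at every mean vector. Theorem 3(ii) gives the second lower bound. □
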